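# The Sprecher–Köppen Superpositions on the Closed Unit Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Sprecher's explicit form of Kolmogorov's theorem, with Köppen's inner function, is quoted as representing every continuous function on $[0,1]^n$ by $m+1$ summands whenever $n\ge2$, $m\ge 2n$ and the base satisfies $\gamma\ge m+2$. We ask whether its hidden layer can tell opposite faces of the cube apart, and find that the quoted statement is true if and only if $n=2$ and $\gamma=m+2$. For $n\ge3$, no nonconstant differentiable function has a representation with continuous outer functions, and a function that has such a representation is determined by its values on the faces $x_2=0$ and $x_2=1$. On compact subsets of the cube that miss one of these faces the formula is valid for all the stated parameters, so rescaling one variable repairs it.*

**Keywords**—Superpositions, Kolmogorov, Representation of multivariate functions, Differentiability, Unique continuation.

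## 1. INTRODUCTION

Fix integers $n\ge2$, $m\ge2n$ and $\gamma\ge m+2$. Put $a=1/(\gamma(\gamma-1))$ and $t_r=\gamma^{-(n^r-1)/(n-1)}$. This paper concerns the form given by Sprecher (1996, 1997) to the superpositions of Kolmogorov (1957):

$$
f(\mathbf x)=\sum_{q=0}^m\Phi_q\circ\xi_q(\mathbf x),\qquad 
\xi_q(\mathbf x)=\sum_{p=1}^n\alpha_p\psi(x_p+qa), \tag{1}
$$

where $\alpha_1=1$ and $\alpha_p=\sum_{r\ge1}t_r^{p-1}$ for $p\ge2$. The functions $\xi_q$ form the hidden layer of the network of Hecht-Nielsen (1987). Köppen (2002) corrected the definition of $\psi$, and Braun and Griebel (2009) proved that his function is continuous and increasing. Their paper is the standard reference for the assertion that every continuous $f$ on $\mathcal E^n=[0,1]^n$ has the form (1) with continuous $\Phi_q$. See, for example, Theorem 2.1 of Montanelli and Yang (2020) and eqn (1.2) of Song et al. (2025).

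The weight $\alpha_2$ is built from the same series as the values of $\psi$, and it is itself such a value: $\alpha_2=\psi(1/(\gamma-1))$. Crossing the cube in the direction of $x_2$ adds exactly $\alpha_2$ to every $\xi_q$. Can the hidden layer distinguish this crossing from a displacement of $x_1$?

In general it cannot. In the customary example $n=2$, $m=4$, $\gamma=10$, the points $(0,1)$ and $(1/9,0)$ give the same five values $\xi_0,\dots,\xi_4$. We show that eqn (1) represents all continuous functions on $\mathcal E^n$ exactly when $n=2$ and $\gamma=m+2$.

For $n\ge3$ the coincidence affects the whole cube. The values of $f$ on two faces determine continuous outer functions up to constants, and the only differentiable functions representable with continuous $\Phi_q$ are the constants. The closest earlier result is Theorem 4 of Sprecher (1997), which excludes nonconstant continuously differentiable $f$ when the $\Phi_q$ have bounded derivatives. The obstruction of Vitushkin and Henkin (1967) requires smooth inner functions and does not apply here. I have found no earlier notice that eqn (1) fails with Köppen's function. Kolmogorov's theorem itself is unaffected.

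Section 2 collects the properties of $\psi$, Section 3 states the results, and Sections 4–6 prove them.

## 2. INCREMENTS OF $\psi$

Write $\tau=1/(\gamma-1)=a+1/\gamma$ and $\epsilon_k=\sum_{r>k}t_r$, so that $\alpha_2=1/\gamma+\epsilon_1$. From $t_{r+1}=t_r^n/\gamma$ we obtain, for $k\ge1$,

$$
\epsilon_k\le \frac{t_k}{\gamma^n-1},\qquad (\gamma-1)\epsilon_k<\frac{t_k}2,\qquad \frac{\epsilon_k}{t_k}\to0. \tag{2}
$$

Let $\mathcal D_k=\gamma^{-k}\mathbb Z$. Köppen's function is given by $\psi(d)=d$ on $\mathcal D_1$ and, for $k\ge2$ and $d\in\mathcal D_{k-1}$, by

$$
\begin{aligned}
\psi(d+i\gamma^{-k})&=\psi(d)+it_k\qquad(0\le i\le\gamma-2),\\
\psi(d+(\gamma-1)\gamma^{-k})&=\tfrac12\left[\psi(d)+(\gamma-2)t_k+\psi(d+\gamma^{1-k})\right].
\end{aligned}\tag{3}
$$

An increment $\Delta$ is thus divided into $\gamma-2$ increments $t_k$ and two increments $\frac12(\Delta-(\gamma-2)t_k)$. By induction,

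$$
t_k\le\psi(d+\gamma^{-k})-\psi(d)\le 2^{1-k}/\gamma\qquad(d\in\mathcal D_k). \tag{4}
$$

Hence $\psi$ extends to an increasing homeomorphism of $\mathbb R$, locally Hölder of order $\ln2/\ln\gamma$, with $\psi(x+1/\gamma)=\psi(x)+1/\gamma$.

**LEMMA 1**

*Let $k\ge1$ and $d\in\mathcal D_k$. All sums in (a) and (b) are over $r>k$.*

*(a) If the digits $i_r$ lie in $\{0,\dots,\gamma-2\}$, then $\psi(d+\sum i_r\gamma^{-r})=\psi(d)+\sum i_rt_r$.*

*(b) Put $\Delta_k=\psi(d+\gamma^{-k})-\psi(d)$ and $\Delta_r=\frac12(\Delta_{r-1}-(\gamma-2)t_r)$ for $r>k$. If $b_r\in\{0,1\}$, then*
$$
\psi\Big(d+\sum(\gamma-2+b_r)\gamma^{-r}\Big)=\psi(d)+(\gamma-2)\epsilon_k+\sum b_r\Delta_r .
$$

*(c) We have $\inf_r2^r\Delta_r>0$, and $\sum_{r>j}\Delta_r=\Delta_j-(\gamma-2)\epsilon_j$ for $j\ge k$.*

*Proof*

For (a) and (b), append one digit at a time in eqn (3) and pass to the limit. For (c), the bound $t_s\le t_k\gamma^{-2(s-k)}$ gives
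$$
2^{r-k}\Delta_r=\Delta_k-(\gamma-2)\sum_{s=k+1}^r2^{s-k-1}t_s\ge t_k/2 .
$$
The last formula follows by summing $\Delta_{r-1}-\Delta_r=\Delta_r+(\gamma-2)t_r$. ■

Write $\psi_q(x)=\psi(x+qa)$. The *$q$-intervals of rank $k$* are the closed intervals
$$
[d,\ d+(\gamma-2)\tau\gamma^{-k}]-qa,\qquad d\in\mathcal D_k .
$$
The open intervals between them are the *$q$-gaps*.

The multiples of $\tau\gamma^{-k}$ divide the line into *segments of rank $k$*. Since $a\equiv\tau\gamma^{-k}\pmod{\gamma^{-k}}$, the interior of each segment is a $q$-gap for exactly one residue $q$ modulo $\gamma-1$. We call this residue its *type*. Types decrease by one from left to right, and endpoints of segments lie in no gap of that rank. Lemma 1(a) and eqns (2) and (4) give:

$$
\psi_q\text{ rises by more than }t_k/2\text{ on a segment of type }q,\text{ and by exactly }\epsilon_k\text{ on any other.} \tag{5}
$$

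If $x$ is the left end of a $q$-gap of rank $k$ and $r>k$, then Lemma 1 also gives

$$
\psi_q(x+\gamma^{-r})-\psi_q(x)\ge c\,2^{-r},\qquad \psi_{q'}(x+\gamma^{-r})-\psi_{q'}(x)=t_r\quad(q'\not\equiv q), \tag{6}
$$

with $c>0$ independent of $r$.

A *$q$-cube of rank $k$* is a product of $n$ $q$-intervals that meets $\mathcal E^n$. It is labelled by a point $\mathbf d\in\mathcal D_k^n$. Its image under $\xi_q$ is an interval with left end $\sum\alpha_p\psi(d_p)$ and length $(\gamma-2)\epsilon_k\sum\alpha_p$. Each point of $\mathcal E^n$ lies in a $q$-cube of rank $k$ for all but at most $n$ of the indices $q=0,\dots,m$.

## 3. THE REPRESENTABLE FUNCTIONS

**DEFINITION 1**

A function is *representable* on a set if it has the form (1) there with continuous $\Phi_q:\mathbb R\to\mathbb R$. The faces $x_2=0$ and $x_2=1$ of $\mathcal E^n$ are denoted by $F_0$ and $F_1$.

**THEOREM 1**

*Every continuous function is representable on $\mathcal E^n$ if and only if $n=2$ and $\gamma=m+2$. In all other cases some polynomial is not even a pointwise limit of sums (1) with arbitrary functions $\Phi_q$.*

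**THEOREM 2**

*Let $n\ge3$, and let eqn (1) hold on $\mathcal E^n$ with continuous $\Phi_q$. Suppose that either*

*(a) the restrictions of $f$ to $F_0$ and $F_1$ are differentiable in the interiors of these faces, or*

*(b) $\gamma\ge m+3$, and these restrictions are Hölder of some order greater than $\ln2/\ln\gamma$.*

*Then each $\Phi_q$ is constant on $\xi_q(\mathcal E^n)$. In particular, $f$ is constant.*

The exponent in (b) is sharp, as $f=\xi_0$ shows. Applying (a) to the difference of two representations gives

**COROLLARY 1**

*For $n\ge3$, a function representable on $\mathcal E^n$ is determined by its values on $F_0\cup F_1$. Its continuous outer functions are unique on the ranges of the $\xi_q$, up to additive constants.*

The presence of both faces is essential.

**THEOREM 3**

*If a compact set $K\subset\mathcal E^n$ misses $F_0$ or $F_1$, then every continuous function on $K$ is representable on $K$. Consequently eqn (1) represents every continuous function on $\mathcal E^n$ once $\psi(x_2+qa)$ is replaced by $\psi(\kappa x_2+qa)$, for any fixed $0<\kappa<1$.*

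## 4. THE SEPARATION OF CUBES

The iteration in Sprecher (1997) rests on the claim that distinct $q$-cubes have disjoint images. We determine the form of all exceptions at large rank. As in Sprecher (1996), the argument uses the rapid decrease of the numbers $t_r$.

**LEMMA 2**

*Let $k$ be sufficiently large. If two distinct $q$-cubes of rank $k$ have intersecting images, then their labels $\mathbf d,\mathbf d'$, taken in a suitable order, satisfy*
$$
d_2=d_2'+1,\qquad \psi(d_1')=\psi(d_1)+\alpha_2-\epsilon_k,\qquad d_p=d'_p\quad(p\ge3).
$$

*Proof*

Put $H_p=\psi(d_p)-\psi(d_p')$. Both cubes meet $\mathcal E^n$, so $|d_p-d_p'|\le1$ and $|H_p|\le1$. The hypothesis gives $\sum\alpha_pH_p=O(t_k^n)$. Throughout this proof, bounds depend only on $n$ and $\gamma$.

Let $\Lambda=2^{-k}\mathbb Z$. Eqn (3) expresses $H_p$ as $\sum_{s\le k}c_{p,s}t_s$ with bounded coefficients in $\Lambda$. The last coefficient $h_p=c_{p,k}$ lies in $\frac12\mathbb Z$, and it lies in $\mathbb Z$ when $\gamma$ is even.

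We use the following principle for $j=k,k-1,k-2$.

> (P) If $a_0+a_1t_j+\dots+a_et_j^e=O(t_j^{e+1})$, where all $a_i\in t_{j-1}^{n-1}\Lambda$ and $a_1,\dots,a_e$ are bounded, then all $a_i$ vanish.

Indeed, $a_0=O(t_j)$, while $t_j/(2^{-k}t_{j-1}^{n-1})=2^kt_{j-1}/\gamma\to0$. Hence $a_0=0$ for large $k$. Divide by $t_j$ and repeat.

Let $T=t_k$ and $U=t_{k-1}$. One prime on $H_p$ or $\alpha_p$ denotes truncation of its series after index $k-1$, and two primes denote truncation after index $k-2$. We set $\alpha_1'=1$. Since $t_{k-1}^n=\gamma T$,

$$
\sum_p\alpha_p'H_p'=\rho T\quad\text{for some }\rho\in\Lambda. \tag{7}
$$

Substitute $H_p=H_p'+h_pT$ and, for $p\ge2$, $\alpha_p=\alpha_p'+T^{p-1}+O(T^n)$ into $\sum\alpha_pH_p$. After division by $T$,
$$
\Big(\rho+\sum_p\alpha_p'h_p+H_2'\Big)+\sum_{p=3}^n(H_p'+h_{p-1})T^{p-2}=O(T^{n-1}).
$$
By (P),

$$
\rho+\sum_p\alpha_p'h_p+H_2'=0,\qquad H_p'=-h_{p-1}\quad(p\ge3). \tag{8}
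$$

In particular $\rho$ is bounded. Expand the first equation in powers of $U$. For $p\ge3$ the coefficient of $U^{p-1}$ is $h_p$, so $h_p=0$ by (P). Thus $H_2'=\lambda-h_2\alpha_2'$, where $\lambda=-\rho-h_1\in\Lambda$, and eqn (7) becomes

$$
\rho T=H_1'+\lambda\alpha_2'-h_2\big((\alpha_2')^2+\alpha_3'\big). \tag{9}
$$

Terms containing $\alpha_3$ are omitted when $n=2$. Expanding eqn (9) in $U$ gives
$$
\big[H_1''+\lambda\alpha_2''-h_2((\alpha_2'')^2+\alpha_3'')\big]+U\big[c_{1,k-1}+\lambda-2h_2\alpha_2''\big]=O(U^2).
$$
The first bracket lies in $t_{k-2}^2\Lambda\subset U\Lambda$. Dividing by $U$ and applying (P), we find that $2h_2\alpha_2''\in\Lambda$. The coefficient of $t_{k-2}$ in this relation is $2h_2$, so (P) gives $h_2=0$.

The right side of eqn (9) now lies in $U\Lambda$, while $\rho T=o(2^{-k}U)$. Hence $\rho=0$, and we have obtained
$$
H_1=h_1(t_1+\dots+t_k),\qquad H_2=-h_1,\qquad H_p=0\quad(p\ge3).
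$$
Since the cubes are distinct, $h_1\ne0$. The values $h_1=\pm1$ give the conclusion. It remains to exclude $H_2=\pm\frac12$ when $\gamma$ is odd.

For odd $\gamma$ we compute modulo $\gamma$ in the ring $\mathbb Z[\frac12]$. Because $(\gamma-2)/2\equiv\gamma-1$, eqn (3) gives
$$
\psi(e)/t_j\equiv\gamma^je\qquad(e\in\mathcal D_j,\ j\ge1).
$$
Every increment $\Delta_j(e)=\psi(e+\gamma^{-j})-\psi(e)$ therefore satisfies $\Delta_j(e)/t_j\equiv1$.

If $H_2=\pm\frac12$, then $d_2-d_2'$ is not an integer. Let $j\ge1$ be least with $d_2-d_2'\in\mathcal D_j$, and write $d_2=e+x$ and $d_2'=e'+x$, where $e,e'\in\mathcal D_j$ and $0\le x<\gamma^{-j}$. By eqn (3),
$$
\psi(e+x)=\psi(e)+\theta\Delta_j(e)+\theta',
$$
where $\theta\in\mathbb Z[\frac12]$ and $\theta'$ do not depend on $e$. Hence $H_2/t_j\equiv\gamma^j(d_2-d_2')\not\equiv0$. But $\pm1/(2t_j)\equiv0$, a contradiction. ■

*Proof of Theorem 3*

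The projection of $K$ on the $x_2$-axis has diameter less than 1. By Lemma 2, the $q$-cubes of large rank that meet $K$ have disjoint images. The classical iteration therefore applies, and we recall it.

For each such cube $S$ choose $\mathbf x_S\in S\cap K$. Put $\Phi_q=f(\mathbf x_S)/(m+1)$ on $\xi_q(S)$, and extend $\Phi_q$ continuously with $\|\Phi_q\|\le\|f\|/(m+1)$. Each point misses the cubes of at most $n$ indices, so
$$
\Big\|f-\sum_q\Phi_q\circ\xi_q\Big\|\le\frac{2n}{m+1}\|f\|+o(1)\qquad(k\to\infty)
$$
in the uniform norm on $K$. Fix $\eta$ with $2n/(m+1)<\eta<1$, choose $k$ so that the remainder has norm at most $\eta\|f\|$, and repeat with the remainder. The resulting series of outer functions converge uniformly. For the last assertion take $K=\mathcal E^n\cap\{x_2\le\kappa\}$. ■

## 5. THE CASE $n\ge3$

We first derive an equation on the two faces that involves only two outer functions. Under the hypotheses of Theorem 2, it will force all summands to be constant near one point. A continuation argument then spreads this over the cube.

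### An equation on the two faces

For the moment let eqn (1) hold with arbitrary functions $\Phi_q$. Put $\Phi_q=0$ for $m<q\le\gamma-2$. Since $\xi_{q+\gamma-1}-\xi_q$ is constant, we can define $\Phi_q$ for all integers $q$ so that $\Phi_q\circ\xi_q$ has period $\gamma-1$ in $q$. Set
$$
\begin{aligned}
D(x,z)&=f(x,1,z,\tfrac12,\dots,\tfrac12)-f(x+\tau,0,z,\tfrac12,\dots,\tfrac12),\\
w_q(z)&=\alpha_2\psi_q(0)+\alpha_3\psi_q(z)+\sum_{p\ge4}\alpha_p\psi_q(\tfrac12).
\end{aligned}
$$

Let $\Delta_r$ be the numbers of Lemma 1 for $k=1$. For a sequence $b=(b_2,b_3,\dots)$ of zeros and ones, put
$$
u(b)=\sum b_r\gamma^{-r},\qquad A(b)=\sum b_rt_r,\qquad \ell(b)=\sum b_r(\Delta_r-t_r).
$$
For $d\in\mathcal D_1$, Lemma 1 gives

$$
\psi(d+ja+u(b))=d+j\epsilon_1+A(b)+\begin{cases}0,&0\le j\le\gamma-3,\\ \ell(b),&j=\gamma-2.\end{cases} \tag{10}
$$

Fix $q$ with $-1\le q\le m$, and let
$$
x(b)=1/\gamma+(\gamma-3-q)a+u(b)\in(0,2/\gamma],\qquad y_0=2/\gamma+(\gamma-2)\epsilon_1 .
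$$
We evaluate the hidden layer at the two points occurring in $D(x(b),z)$, using eqn (10) together with $\tau=1/\gamma+a$ and $\alpha_2=1/\gamma+\epsilon_1$. The two values agree for every index not congruent to $q$ or $q+1$. For these two indices they are as follows.

| | Point on $F_1$ | Point on $F_0$ |
|---|---|---|
| $\xi_q$ | $y_0+A+w_q(z)$ | $y_0+A+\ell+w_q(z)$ |
| $\xi_{q+1}$ | $y_0+\epsilon_1+A+\ell+w_{q+1}(z)$ | $3/\gamma+A+w_{q+1}(z)$ |

Here $A=A(b)$ and $\ell=\ell(b)$. Consequently

$$
D(x(b),z)=G_\ell(A+w_q(z))+\tilde G_\ell(A+w_{q+1}(z)), \tag{11}
$$

where
$$
\begin{aligned}
G_\ell(y)&=\Phi_q(y_0+y)-\Phi_q(y_0+y+\ell),\\
\tilde G_\ell(y)&=\Phi_{q+1}(y_0+\epsilon_1+y+\ell)-\Phi_{q+1}(3/\gamma+y).
\end{aligned}
$$
Different sequences can give the same $\ell$, and this allows us to eliminate $\tilde G_\ell$.

**LEMMA 3**

*Fix an initial block $b_2,\dots,b_k$ and put $A_0=\sum_{r=2}^kb_rt_r$. For every $\ell$ in a certain nondegenerate interval $L$, there are sequences $b,b'$ beginning with this block such that $\ell(b)=\ell(b')=\ell$, both $A(b)$ and $A(b')$ lie in $[A_0,A_0+\epsilon_k]$, and*
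$$
\epsilon_k-2\epsilon_{k+1}\le\delta\le\epsilon_k,\qquad\text{where }\delta=A(b')-A(b).
$$

*Proof*

The numbers $\lambda_r=\Delta_r-t_r$ are nonnegative, and Lemma 1(c) gives $\sum_{r>j}\lambda_r=\Delta_j-(\gamma-1)\epsilon_j>\lambda_j$. By the greedy algorithm, every number between 0 and $M=\sum_{r>k+1}\lambda_r$ is a subsum of this series (Kakeya, 1914). Each number in $[\lambda_{k+1},M]$ therefore has two expressions $\sum_{r>k}b_r\lambda_r$, one with $b_{k+1}=0$ and one with $b_{k+1}=1$. For the corresponding sequences, $A-A_0$ lies in $[0,\epsilon_{k+1}]$ and $[t_{k+1},\epsilon_k]$ respectively. ■

Given such $b,b'$, define continuous functions $z\mapsto z^*$ and $\chi$ by
$$
w_{q+1}(z^*)=w_{q+1}(z)+\delta,\qquad \chi(z)=w_q(z^*)-w_q(z)-\delta .
$$
For $z,z^*\in[0,1]$, subtracting two instances of eqn (11) gives

$$
D(x(b),z^*)-D(x(b'),z)=G_\ell(y+\chi(z))-G_\ell(y),\qquad y=A(b')+w_q(z). \tag{12}
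$$

Let $J=[s,s']$ be a segment of rank $k$ and type $q$. Let $J^-$ and $J^+$ be the nearest segments of type $q+1$ on its left and right, and assume that they lie in $(0,1)$. The segment $J^-$ is adjacent to $J$, while $\gamma-3$ segments separate $J$ from $J^+$.

**LEMMA 4**

*For all sufficiently large $k$, independently of $b,b'$ and $J$:*

*(a) $\chi(z)>0$ if $z\in J$ and $w_q(z)+\delta\le w_q(s')$. This includes $z=s$.*

*(b) $\chi$ has zeros $z_1\in J^-$ and $z_2\in J$ with $z_1^*\in J$ and $z_2^*\in J^+$.*

*Proof*

Since $\alpha_3<2\gamma^{-2}$ and $\delta/\epsilon_k\to1$, we have $(\gamma-2)\alpha_3\epsilon_k<\delta<\alpha_3t_k/2$ for large $k$. By eqn (5), each of $w_q,w_{q+1}$ rises by more than $\delta$ on one segment of its own type. It rises by less than $\delta$ between two consecutive such segments.

It follows that $z^*\in J^+$ whenever $z$ lies between $s$ and the left end of $J^+$. This proves (a).

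If $z$ is the left end of $J^-$ or of $J^+$, then $z^*$ lies in the same segment, so $\chi(z)<0$. There are therefore zeros $z_1<s<z_2$ between these two left ends. At a zero, $w_q$ rises by exactly $\delta$ on $[z,z^*]$. This is more than its rise on $J^-$ and less than its rise on $J$, so $z_1^*\in J$. It is also more than its rise from $s'$ to the right end of $J^+$, so $z_2\in J$. ■

Every function of the form (1) thus satisfies the four-point identities

$$
D(x(b),z_i^*)=D(x(b'),z_i),\qquad i=1,2. \tag{13}
$$

In the terminology of Ismailov (2008), the four points form a closed path.

### Unique continuation

From now on the $\Phi_q$ are continuous. Either hypothesis of Theorem 2 implies that, at interior points of $F_0$ and $F_1$,

$$
f(\mathbf x+\gamma^{-r}\mathbf e_p)-f(\mathbf x)=o(2^{-r})\qquad(r\to\infty,\ p\ne2), \tag{14}
$$

where $\mathbf e_p$ is the $p$th unit vector. We use a consequence of Dini's monotonicity theorem (see Bruckner, 1994): *a continuous function on an open interval is constant if 0 is one of its right derived numbers at every point.*

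**LEMMA 5**

*Let $R$ be an open rectangle in two variables $x_p,x_{p'}$, the others being fixed. If $\Phi$ is continuous and $\Phi\circ\xi_q$ satisfies the estimate (14) in the direction $\mathbf e_p$ throughout $R$, then $\Phi$ is constant on $\xi_q(R)$.*

*Proof*

Let $y\in\xi_q(R)$. The left ends of $q$-gaps are dense, and a small change of $x_p$ can be compensated by a change of $x_{p'}$. So there is a point of $R$ at which $\xi_q=y$ and $x_p$ is such a left end. Eqns (6) and (14) show that 0 is a right derived number of $\Phi$ at $y$. ■

Call a point $\mathbf x$ *flat* if $\Phi_q$ is constant near $\xi_q(\mathbf x)$ for every $q=0,\dots,m$.

**LEMMA 6**

*Let $F$ be $F_0$ or $F_1$, and suppose that eqn (14) holds in its interior. If one interior point of $F$ is flat, then all are.*

*Proof*

It suffices to propagate flatness from a point $\mathbf x^0$ along a line segment in the interior of $F$ parallel to an axis $x_p$. We treat the positive direction. The negative direction follows by reversing the inequalities.

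Since $n\ge3$, the face has another coordinate $x_{p'}$, which we call $z$. Let $R$ be a rectangle in these two coordinates, interior to $F$, with the given line segment as its lower side. Let $\theta_q\le+\infty$ be maximal such that $\Phi_q$ is constant on $[\xi_q(\mathbf x^0),\theta_q)$. Take $R$ so thin that $\xi_q<\theta_q$ on its left side for all $q$. We show that $\xi_q\le\theta_q$ throughout $R$. The inequality is then strict on the lower side, which proves the lemma.

Suppose otherwise. For all $z$ in some open interval $Z$, there is then a first value $x_p=g(z)$ at which one of the $\xi_q$ reaches $\theta_q$, and $(g(z),z)$ is interior to $R$. The function $g$ is a minimum of finitely many continuous functions. Hence the sets
$$
Z_q=\{z\in Z:\xi_q(g(z),z)=\theta_q\}
$$
are closed in $Z$, and they cover $Z$.

No intersection $Z_q\cap Z_{q'}$ with $q\ne q'$ contains an interval. If it did, we could choose in it three endpoints $z$ of segments of large rank $k$, more than $\gamma^{-k}$ apart. Consider the three points with $x_p=g(z)$, $x_{p'}=z$ and all other coordinates 0. They share a value of $\xi_q$ and a value of $\xi_{q'}$. Only their coordinate $x_p$ can lie in a gap, so each belongs to a $q$-cube or a $q'$-cube. Two of them lie in distinct cubes of the same index, with the same $d_2$ and with intersecting images. This contradicts Lemma 2.

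Some $z$ therefore belongs to exactly one $Z_q$. Near $(g(z),z)$ all other summands are constant, so $\Phi_q\circ\xi_q$ satisfies eqn (14) there. By Lemma 5, $\Phi_q$ is constant near $\theta_q$. This contradicts the maximality of $\theta_q$. ■

*Proof of Theorem 2*

We look for a flat point among the points $P(z)=(1/\gamma,1,z,\frac12,\dots,\frac12)$. For $0\le q\le m$,

$$
\xi_q(P(z))=y_0+w_q(z)+(q-\gamma+3)\epsilon_1. \tag{15}
$$

By eqn (2) and $n\ge3$,

$$
(\gamma-2)\epsilon_1<\gamma^{-3}<\alpha_3/\gamma=w_q(z+1/\gamma)-w_q(z). \tag{16}
$$

*Case (a), Step 1: $D(x(b),z)$ does not depend on $z$.* Fix $q$, a sequence $b^0$ and a point $z^0\in(0,1)$. Apply Lemma 3 to the block $b_2^0,\dots,b_k^0$, and choose $J$ within $\gamma^{-k}$ of $z^0$. All arguments in eqn (13) are within $O(\gamma^{-k})$ of $(x(b^0),z^0)$. Differentiability at this point gives
$$
0=D_x\cdot(x(b)-x(b'))+D_z\cdot(z_i^*-z_i)+o(\gamma^{-k}),\qquad i=1,2 .
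$$
By Lemma 4(b),
$$
z_1^*-z_1\le2\tau\gamma^{-k},\qquad z_2^*-z_2\ge(\gamma-3)\tau\gamma^{-k}.
$$
Since $\gamma\ge8$, subtracting the two equations and letting $k\to\infty$ gives $D_z(x(b^0),z^0)=0$.

*Step 2: $\Phi_q$ is locally affine on a dense open subset of $y_0+w_q((0,1))$.* Apply Lemma 3 to a block of zeros, with $k$ large. By Step 1 the left side of eqn (12) does not depend on $z$, and by eqn (13) it is zero. Thus $G_\ell$ is invariant under the continuous increasing map
$$
y=A(b')+w_q(z)\ \longmapsto\ y+\chi(z)=A(b)+w_q(z^*).
$$
Take the component of $\{\chi>0\}$ containing $s$. It lies between $z_1$ and $z_2$. The map sends the corresponding $y$-interval into itself, and every orbit in that interval converges to its right end. By continuity, $G_\ell$ is constant there. By Lemma 4(a), the interval contains $[A(b')+w_q(s),\,A(b)+w_q(s')]$, and hence contains
$$
Y=[w_q(s)+\epsilon_k,\ w_q(s')].
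$$
For large $k$ the interval $Y$ is nondegenerate, and it does not depend on $\ell$. We have proved that
$$
\Phi_q(y_0+y+\ell)-\Phi_q(y_0+y)=C(\ell)\qquad(y\in Y,\ \ell\in L)
$$
for some function $C$. Let $\ell$ be the left end of $L$, and compare the pairs $(y,\ell+h)$ and $(y+h,\ell)$. For small $h>0$, the difference $\Phi_q(y_0+y+h)-\Phi_q(y_0+y)$ is seen to be independent of $y$. Hence $\Phi_q$ is affine on $y_0+Y$. Now $Y\subset w_q(J)$, and every subinterval of $(0,1)$ contains admissible segments $J$ of all large ranks. This proves the assertion.

*Step 3: there is a flat point.* By eqns (15) and (16), $\xi_q(P(z))\in y_0+w_q((0,1))$ for $1/\gamma<z<1-1/\gamma$. A finite intersection of dense open sets is dense. So there is a $z$ such that every $\Phi_q$ is affine near $\xi_q(P(z))$, with slope $c_q$, say. For $z'$ near $z$,
$$
f(P(z'))=\text{const}+\alpha_3\sum_qc_q\psi_q(z').
$$
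Take for $z'$ the left end of a $q$-gap. Eqns (6) and (14) give $c_q=0$. Thus $P(z)$ is flat.

*Case (b).* Here $\Phi_{-1}=0$, because $m<\gamma-2$. We prove by induction that

$$
\Phi_q\text{ is constant on }y_0+\epsilon_1+w_q((q/\gamma,1)),\qquad q=0,\dots,m. \tag{17}
$$

Let $-1\le q<m$ and $(q+1)/\gamma<z<1$. Then $\Phi_q$ is constant near $y_0+w_q(z)$. This is trivial for $q=-1$, and otherwise follows from eqn (16) and the induction hypothesis.

Let $b^r$ have a single 1, in position $r$, and define $z_r$ by $w_{q+1}(z_r)=w_{q+1}(z)-t_r$. By eqn (4), $|z-z_r|\le2\gamma^{1-r}$ for large $r$. In eqn (11) the term $G_\ell$ vanishes at $(0,z)$, and also at $(b^r,z_r)$ for large $r$. With $y=y_0+\epsilon_1+w_{q+1}(z)$, subtraction leaves
$$
\Phi_{q+1}(y+\Delta_r-t_r)-\Phi_{q+1}(y)=D(x(b^r),z_r)-D(x(0),z)=o(2^{-r}).
$$
By Lemma 1(c), 0 is a right derived number of $\Phi_{q+1}$ at $y$. This proves eqn (17). By eqns (15) and (16), $P(z)$ is flat for $(m+1)/\gamma<z<1$.

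*Conclusion in both cases.* By Lemma 6, each $\Phi_q$ is constant on $\xi_q(F_1)=\xi_q(F_0)+\alpha_2$. The centre of $F_0$ is mapped into the interior of this interval, since $\psi_q(\frac12)-\psi_q(0)\ge2/\gamma>\alpha_2$. It is therefore flat, and Lemma 6 shows that $\Phi_q$ is constant on $\xi_q(F_0)$. These two overlapping intervals make up $\xi_q(\mathcal E^n)$. ■

## 6. PROOF OF THEOREM 1

*Necessity.* If $\gamma\ge m+3$, Lemma 1(a) gives $\psi(qa+\tau)=\psi(qa)+\alpha_2$ for $0\le q\le m$. Hence
$$
\xi_q(0,1,0,\dots,0)=\xi_q(\tau,0,0,\dots,0)\qquad(0\le q\le m).
$$
Every sum (1) takes the same value at these two points, whereas $f=x_2$ does not. If $n\ge3$, the polynomial $f=x_2x_3$ has $D(x,z)=z$ and violates eqn (13). Both identities survive pointwise limits.

*Sufficiency.* Let $n=2$ and $\gamma=m+2$, so that $q=0,\dots,m$ runs through all residues modulo $\gamma-1$. For a finite signed measure $\mu$ on the square, put
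$$
N(\mu)=\sum_{q=0}^m\|(\xi_q)_*\mu\|,
$$
where the norm is total variation. A bounded operator between Banach spaces is onto if and only if its adjoint is bounded below. It therefore suffices to prove that $\|\mu\|\le C\,N(\mu)$. This use of duality for superpositions follows Sternfeld (1985).

*Step 1: the set $O=\mathcal E^2\setminus(F_0\cup F_1)$ satisfies $|\mu|(O)\le N(\mu)$.* Take $k$ large, and let $X_k$ be the part of the square where $2\gamma^{-k}\le x_2\le1-2\gamma^{-k}$. The remaining strips $V_k=O\setminus X_k$ satisfy $|\mu|(V_k)\to0$. Define the *$q$-pieces* to be the nonempty sets of the following three kinds:

- the intersection of a $q$-cube with $X_k$;
- the part of $F_1$ over the last segment of a $q$-interval, with the left end of that segment removed;
- the part of $F_0$ over the first segment of a $q$-interval, with the right end of that segment removed.

Suppose that $\mathbf x\in\mathcal E^2\setminus V_k$ lies in a $q$-cube and that $\xi_q(\mathbf x)\in\xi_q(S)$ for a $q$-piece $S$. We claim that $\mathbf x\in S$. For pieces of the first kind this follows from Lemma 2.

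For the other kinds, $\xi_q$ is injective on each edge, so only the exceptional pairs of cubes in Lemma 2 need attention. For such a pair, put $y=\psi(d_1')+\alpha_2\psi_q(0)$. The images of their intersections with $F_0$ and $F_1$ lie respectively in
$$
[y,\ y+(\gamma-2)\epsilon_k]\quad\text{and}\quad[y+\epsilon_k,\ y+(\gamma-1)\epsilon_k].
$$
The piece on $F_0$ has values less than $y+\epsilon_k$, and the piece on $F_1$ has values greater than $y+(\gamma-2)\epsilon_k$. This proves the claim. In particular, distinct $q$-pieces have disjoint images.

Write $d\mu=\sigma\,d|\mu|$ with $\sigma=\pm1$, and let $g$ be continuous with $|g|\le1$. Let $\varphi_q$ be the step function which equals a value of $g$ on $S$ throughout $\xi_q(S)$, for each $q$-piece $S$, and which is zero elsewhere. Let $\nu(\mathbf x)$ count the indices for which $\mathbf x$ lies in a piece, and let $\nu'(\mathbf x)$ count those for which it lies in no cube. By the claim, uniformly outside $V_k$,
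$$
\Big|\sum_q\varphi_q\circ\xi_q-\nu g\Big|\le\nu'+o(1).
$$
On $X_k$ we have $\nu+\nu'=m+1\ge5$ and $\nu'\le2$, so $\nu-\nu'\ge1$. On the two edges $\nu'\le1$, and $\nu=1$ because every type occurs among the indices. Therefore
$$
N(\mu)\ge\int\sum_q\varphi_q\circ\xi_q\,d\mu\ge|\mu|(X_k)-(m+1)\int|g-\sigma|\,d|\mu|-o(1).
$$
Let $k\to\infty$, and then let $g\to\sigma$ in $L^1(|\mu|)$.

*Step 2: no real $x,x'$ satisfy $\psi_q(x')=\psi_q(x)+\alpha_2$ for all $q$.* Otherwise every $\psi_q$ rises by exactly $\epsilon_1$ on $I=[x,x'-1/\gamma]$.

Suppose that $I$ lies in one segment of rank 1, of type $q$. Eqn (5) for $\psi_{q+1}$ forces $I$ to be the whole segment. But $\psi_q$ rises on it by more than $t_1/2>\epsilon_1$.

So $I$ has in its interior the common end of two segments of rank 1, of types $q+1$ and $q$. The two segments of rank 2 adjacent to this point have these same types. By Lemma 1, the rise of $\psi_{q+1}$ on the left one and the rise of $\psi_q$ on the right one both equal
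$$
\Delta_2-(\gamma-2)\epsilon_2\ge t_1/2-(\gamma-2)\epsilon_1>\epsilon_1 .
$$
Thus $I$ lies within these two segments. But then $\psi_{q-1}$ rises on $I$ by at most $2\epsilon_2<\epsilon_1$, a contradiction.

*Step 3: measures on the edges.* Suppose that $\mu$ is carried by $F_0\cup F_1$, and regard its two parts $\mu_0,\mu_1$ as measures on $[0,1]$. Let $h_q(x)=\psi_q^{-1}(\psi_q(x)+\alpha_2)$. Then
$$
\|(h_q)_*\mu_1+\mu_0\|=\|(\xi_q)_*\mu\|\le N(\mu).
$$
So $|\mu_0|((-\infty,h_q(x)])$ differs from $|\mu_1|((-\infty,x])$ by at most $N(\mu)$, for each $q$. It follows that
$$
|\mu_0|\big((\min_qh_q(x),\ \max_qh_q(x)]\big)\le2N(\mu).
$$
The length of this interval is continuous and periodic in $x$, and it is positive by Step 2. It is therefore bounded below, while its left end takes every real value. A fixed number of these intervals cover $[0,1]$, whence $\|\mu_0\|\le C'N(\mu)$. Also $\|\mu_1\|\le\|\mu_0\|+N(\mu)$.

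For general $\mu$, Step 1 gives $N(\mu|_{F_0\cup F_1})\le(m+2)N(\mu)$. Steps 1 and 3 now give $\|\mu\|\le C\,N(\mu)$. ■

## 7. NOTES ON THE RESULTS

i) At large rank, the disjointness of images fails only for grid points whose second coordinates differ by exactly 1. This cannot occur on a grid in $[0,1)$. It occurs once the value $d_k=1$ is adjoined, as it is in the proof of Theorem 1 of Sprecher (1997). The two-point example for $\gamma\ge m+3$ uses no digit $\gamma-1$, so it applies to Sprecher's original definition of $\psi$ as well.

ii) Further shifts do not help. The family with $m=\gamma-2$ already contains every $\xi_q$, up to an additive constant.

iii) Section 6 of Sprecher (1997) asks which outer functions make a single summand differentiable, and which make $f$ differentiable. With Köppen's $\psi$ and continuous outer functions, Lemma 5 answers the first question for all $n\ge2$, and Theorem 2 answers the second on the closed cube for $n\ge3$. In both cases only constants qualify.

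iv) Two questions are not settled here. One is the exact class of representable functions for $n=2$ and $\gamma\ge m+3$. The other is whether Theorem 2(b) remains true for $\gamma=m+2$.

## REFERENCES

Braun, J., & Griebel, M. (2009). On a constructive proof of Kolmogorov's superposition theorem. *Constructive Approximation* **30**, 653–675.

Bruckner, A. (1994). *Differentiation of real functions*. Providence, RI: American Mathematical Society.

Hecht-Nielsen, R. (1987). Kolmogorov's mapping neural network existence theorem. *Proceedings of the IEEE International Conference on Neural Networks III*, 11–13.

Ismailov, V. E. (2008). On the representation by linear superpositions. *Journal of Approximation Theory* **151**, 113–125.

Kakeya, S. (1914). On the partial sums of an infinite series. *Science Reports of the Tôhoku Imperial University* **3**, 159–164.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* **114**, 953–956.

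Köppen, M. (2002). On the training of a Kolmogorov network. *ICANN 2002, Lecture Notes in Computer Science* **2415**, 474–479.

Montanelli, H., & Yang, H. (2020). Error bounds for deep ReLU networks using the Kolmogorov–Arnold superposition theorem. *Neural Networks* **129**, 1–6. arXiv:1906.11945.

Song, L., Cheng, Z., Toscano, J. D., & Wang, L.-L. (2025). Explicit construction of approximate Kolmogorov superpositions with $C^2$-smoothness. arXiv:2508.04392.

Sprecher, D. A. (1996). A numerical implementation of Kolmogorov's superpositions. *Neural Networks* **9**, 765–772.

Sprecher, D. A. (1997). A numerical implementation of Kolmogorov's superpositions II. *Neural Networks* **10**, 447–457.

Sternfeld, Y. (1985). Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel Journal of Mathematics* **50**, 13–53.

Vitushkin, A. G., & Henkin, G. M. (1967). Linear superpositions of functions. *Russian Mathematical Surveys* **22**(1), 77–125.

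## MATHEMATICAL SYMBOLS

| Symbol | Meaning |
|---|---|
| $\mathcal E^n$ | closed unit cube |
| $F_0,\ F_1$ | its faces $x_2=0$ and $x_2=1$ |
| $a,\ \tau$ | $1/(\gamma(\gamma-1))$ and $1/(\gamma-1)$ |
| $t_r,\ \epsilon_k$ | $\gamma^{-(n^r-1)/(n-1)}$ and $\sum_{r>k}t_r$ |
| $\mathcal D_k$ | the grid $\gamma^{-k}\mathbb Z$ |
| $\psi_q(x)$ | $\psi(x+qa)$ |
| $\xi_q(\mathbf x)$ | $\sum_p\alpha_p\psi_q(x_p)$ |
| $\Delta_r$ | increments defined in Lemma 1 |
| $(\xi_q)_*\mu$ | image of the measure $\mu$ under $\xi_q$ |
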